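# A hold-out proof of the false negative bound for kernel-based data fusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** De Bie *et al.* (2007) rank candidate disease genes with a novelty detector that learns a convex combination of kernels. Their Theorem 1 bounds the probability that a new disease gene scores well below the training margin. The usual proof of such a bound needs a surrogate loss, symmetrization, the contraction lemma and two applications of McDiarmid's inequality.

**Results:** We give a short, self-contained proof that uses none of these. The setting is that of the original: the training genes are *iid*, the kernels and their normalizing constants are fixed, and every training gene attains the margin $M$. We bound the error of the detector by the cross-validation error of an auxiliary learner, which is controlled by summing one elementary inequality. For fixed $M$, the complexity term is halved and the confidence term is reduced. With the original constants, the bound holds simultaneously for all attained margins $M\ge 0$.

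## 1 INTRODUCTION

Testing a candidate disease gene in the laboratory is expensive, so it matters which candidates are tested first. De Bie *et al.* (2007) score candidates by their similarity to a set of *training genes* known to be involved in the disease. Each data source supplies its own measure of similarity in the form of a kernel, and the method learns how to combine them.

The main risk of such a method is a *false negative*: a true disease gene that receives a low score. The only theorem of their paper bounds this risk in terms of the kernel matrices of the training genes. Our purpose is to give an elementary proof of it.

### 1.1 Formal problem setting

Let $X=(x_1,\dots,x_n)$ be drawn *iid* from a distribution $\mathcal D$. Fix positive semidefinite kernels $k_1,\dots,k_m$ and constants $\beta_1,\dots,\beta_m>0$. Write $\mathbf K_j$ for the matrix of $k_j$ on $X$, and $\lambda(\mathbf K_j)$ for its largest eigenvalue. Put

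$$
\Lambda=\max_j\frac{\lambda(\mathbf K_j)}{\beta_j},\qquad
T=\sum_{j=1}^m\frac{\operatorname{trace}(\mathbf K_j)}{\beta_j},\qquad
B=\sqrt{\min(n\Lambda,\,T)} .
$$

The complexity term $C(\mathbf K_j,\beta_j)$ of De Bie *et al.* is $4B$. For fixed $M,\gamma>0$ and $\delta\in(0,1)$, their theorem says that, with probability at least $1-\delta$, a learned score $f$ with margin $M$ satisfies

$$
P_{\mathcal D}\big(f(x)\le M-\gamma\big)\;\le\;\frac{4B}{n\gamma}+\sqrt{\frac{2\ln(2/\delta)}{n}} . \tag{1}
$$

Here $f$ *has margin* $M$ if $f(x_i)\ge M$ for all $i$. This condition is the constraint through which $M$ is introduced in their Section 2.1. It is not repeated in their theorem, but it is necessarily part of it. For the single kernel $k_1\equiv1$ with $\beta_1=1$, the method returns $f\equiv1$. Taking $M=2$ and $\gamma=1$ then makes the left side of (1) equal to 1, while the right side tends to 0 as $n$ grows.

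### 1.2 Margin bounds for learned kernels

De Bie *et al.* describe their proof as a Rademacher analysis along the lines of Lanckriet *et al.* (2004). They defer it to a supplement, which we have not consulted. The simplest earlier route to (1) that we know is the standard one (Bartlett and Mendelson, 2002; Koltchinskii and Panchenko, 2002; see Bandeira *et al.*, 2026, for a recent account of margin bounds). It has six steps:

1. Replace the error indicator by a Lipschitz ramp.
2. Apply McDiarmid's inequality to the largest deviation over the function class.
3. Symmetrize with a second sample.
4. Apply McDiarmid's inequality again, to reach the empirical Rademacher complexity.
5. Remove the ramp with the contraction lemma.
6. Bound the resulting average of random signed sums by $B$.

The last step is a short calculation, which we keep (Bousquet and Herrmann, 2003; Lanckriet *et al.*, 2004). Later work, such as Cortes *et al.* (2010), improves its dependence on $m$ but still quotes the general bound given by steps 1–5.

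Two recent papers study the hard-margin support vector machine by deleting training points, and are closer in spirit to our argument. Raginsky and Recht (2026) derive a deterministic leave-one-out inequality, and from it a bound in expectation. Hanneke and Kontorovich (2026) compare the score of a point when it is retained with its score when it is deleted. Using optimality conditions and an entropy induction, they obtain a high-probability radius–margin bound of optimal order. These results concern a single kernel and are different from (1).

Our proof also borrows several older ideas. Choosing the first consistent hypothesis in a list goes back to Gold (1967). Such a choice is unchanged by adding a constraint that it already satisfies, a property that underlies the sampling lemma of Gärtner and Welzl (2001) and stable compression (Bousquet *et al.*, 2020). Hanneke (2016) uses monotonicity to bound an error through the error on a subsample. Haussler *et al.* (1994) count errors on the edges of a cube of labelings, and Dughmi *et al.* (2025) relate such counts to Rademacher averages. Averaging exponential bounds by convexity is due to Hoeffding (1963), and was used for cross-validation by Blum *et al.* (1999) and Cornec (2010).

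### 1.3 Results

We replace steps 1–5 by a hold-out argument. It rests on one observation: the learner that returns the *worst* function with margin $M$ has a small cross-validation error, on every training set on which that margin is attained. To our knowledge, this way of proving a margin bound is new. In the setting of Section 1.1, it gives (1) with smaller constants (Theorem 1), and (1) itself uniformly over the attained margins (Corollary 2).

## 2 KERNEL COMBINATIONS AND THEIR SCORE FUNCTIONS

### 2.1 The learned function

For weights $\boldsymbol\mu\ge\mathbf 0$ with $\mathbf 1'\boldsymbol\mu=1$, let $k_\mu=\sum_j\mu_jk_j/\beta_j$. Let $\phi_\mu$ be a feature map of this kernel and $\mathbf K_\mu$ its matrix on $X$. Building on Schölkopf *et al.* (2001), the method solves $\max_{\boldsymbol\mu}\min_{\boldsymbol\alpha}\boldsymbol\alpha'\mathbf K_\mu\boldsymbol\alpha$, where $\boldsymbol\alpha\ge\mathbf 0$ and $\mathbf 1'\boldsymbol\alpha=1$. It returns

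$$
f(x)=\frac{1}{\sqrt{\boldsymbol\alpha'\mathbf K_\mu\boldsymbol\alpha}}\sum_{i=1}^n\alpha_i\,k_\mu(x,x_i). \tag{2}
$$

We set $f=0$ if the denominator vanishes. The denominator is the norm of $\sum_i\alpha_i\phi_\mu(x_i)$, so $f$ belongs to the class

$$
\mathcal F=\big\{\,x\mapsto\langle\mathbf w,\phi_\mu(x)\rangle\;:\;\|\mathbf w\|\le1,\ \boldsymbol\mu\ge\mathbf 0,\ \mathbf 1'\boldsymbol\mu=1\,\big\}.
$$

We use nothing else about the optimization problem. A *learning rule* is any map $X\mapsto f_X\in\mathcal F$, for example (2) with a fixed way of breaking ties. As usual, the kernels and the map $(X,x)\mapsto f_X(x)$ are taken to be measurable.

### 2.2 Signed sums of scores

For $\boldsymbol\sigma\in\{-1,1\}^n$, put $Q(\boldsymbol\sigma)=\max_j\boldsymbol\sigma'\mathbf K_j\boldsymbol\sigma/\beta_j$. By Cauchy–Schwarz, every $g\in\mathcal F$ satisfies

$$
\sum_i\sigma_i\,g(x_i)=\Big\langle\mathbf w,\sum_i\sigma_i\phi_\mu(x_i)\Big\rangle\le\sqrt{\boldsymbol\sigma'\mathbf K_\mu\boldsymbol\sigma}\le\sqrt{Q(\boldsymbol\sigma)} . \tag{3}
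$$

We always have $Q(\boldsymbol\sigma)\le n\Lambda$. For uniformly random signs, $E_\sigma\,\boldsymbol\sigma'\mathbf K_j\boldsymbol\sigma=\operatorname{trace}(\mathbf K_j)$, so bounding the maximum by the sum gives $E_\sigma Q\le T$. Hence

$$
E_\sigma\sqrt{Q}\le\sqrt{E_\sigma Q}\le B. \tag{4}
$$

## 3 STATISTICAL GUARANTEES

### 3.1 Controlling false negatives at a fixed margin

We first consider a margin chosen before the training genes are drawn, as De Bie *et al.* do. The proof is given in Section 4.

**THEOREM 1.** *Fix the kernels $k_j$, the constants $\beta_j$, a learning rule, and numbers $M\ge0$, $\gamma>0$ and $\delta\in(0,1)$. Let $X$ consist of $n$ genes drawn iid from $\mathcal D$, and let $f=f_X$. With probability at least $1-\delta$, if $f(x_i)\ge M$ for all $i$, then*

$$
P_{\mathcal D}\big(f(x)\le M-\gamma\big)\;\le\;\frac{2B}{n\gamma}+\sqrt{\frac{\ln(1/\delta)}{n}} . \tag{5}
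$$

Each term of (5) is at most the corresponding term of (1), so this contains Theorem 1 of De Bie *et al.* The kernels need not be bounded, and the feature spaces may have any dimension. The regularized method with $\mu_j\ge\mu_{\min}$ is also covered, since its output lies in $\mathcal F$.

### 3.2 Controlling false negatives at the achieved margin

In practice one would take $M=\min_i f(x_i)$, which depends on the data. De Bie *et al.* note that their theorem must be adapted before it holds uniformly in $M$. The gain in (5) is enough to do this without changing their constants.

**COROLLARY 2.** *In the setting of Theorem 1, fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, inequality (1) holds simultaneously for all $M$ with $0\le M\le\min_i f(x_i)$.*

This extension is not needed for the original theorem, and we prove it in the Supplement.

## 4 PROOF OF THEOREM 1

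Write $p(g)=P_{\mathcal D}(g(x)\le M-\gamma)$. We first suppose that $\mathcal D$ has finite support, as any distribution on a genome does. Section 4.4 removes this restriction.

### 4.1 The worst consistent function

There are finitely many possible training sets of size $n$, so the learning rule has finitely many possible outputs. List them in order of nonincreasing $p$, and append the constant function $M$ at the end. This list does not depend on the sample $X$.

For $I\subseteq\{1,\dots,n\}$, let $g_I$ be the **first function in the list that is at least $M$ at every $x_i$ with $i\in I$**. It exists because of the last entry, and it depends only on $(x_i)_{i\in I}$. Its number of hold-out errors is

$$
N_I=\#\{\,i\notin I:\ g_I(x_i)\le M-\gamma\,\}.
$$

We write $E_I$ for the average over all $2^n$ subsets $I$.

If $f$ has margin $M$, then no $g_I$ comes later in the list than $f$. In that case

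$$
g_I\in\mathcal F\quad\text{and}\quad p(g_I)\ge p(f)\qquad\text{for every }I. \tag{6}
$$

### 4.2 The hold-out error is small

For every $I$ and every $i\notin I$,

$$
\gamma\cdot\mathbb 1\big[g_I(x_i)\le M-\gamma\big]\;\le\;g_{I\cup\{i\}}(x_i)-g_I(x_i). \tag{7}
$$

Indeed, if $g_I(x_i)\ge M$, then $g_{I\cup\{i\}}=g_I$ and both sides vanish. Otherwise the right side is at least $M-g_I(x_i)$. This is positive, and it is at least $\gamma$ when the indicator equals 1.

Sum (7) over all pairs $(I,i)$ with $i\notin I$. On the right, each of the $n2^n$ terms $g_I(x_i)$ occurs exactly once. Its sign is $\sigma_i=+1$ if $i\in I$, and $\sigma_i=-1$ if $i\notin I$. A uniformly random $I$ gives uniformly random signs. So, if $f$ has margin $M$, dividing by $2^n$ and using (6), (3) and (4) gives

$$
\gamma\,E_IN_I\;\le\;E_I\sum_{i=1}^n\sigma_i\,g_I(x_i)\;\le\;B. \tag{8}
$$

### 4.3 The hold-out error bounds the true error

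Let $t>0$. A Bernoulli variable $Z$ with mean $p$ satisfies $Ee^{t(p-Z)}\le e^{t^2/8}$ (Hoeffding, 1963). To check this, note that the logarithm of the left side is $tp+\ln(1-p+pe^{-t})$. This function and its derivative vanish at $t=0$. Its second derivative is $q(1-q)\le\frac14$, where $q=pe^{-t}/(1-p+pe^{-t})$.

Fix $I$ and condition on $(x_i)_{i\in I}$. Then $g_I$ is fixed, and $N_I$ is a sum of $n-|I|$ independent Bernoulli variables with mean $p(g_I)$. Therefore

$$
Y_I=(n-|I|)\Big(p(g_I)-\frac t8\Big)-N_I\qquad\text{satisfies}\qquad E_X\,e^{tY_I}\le1 .
$$

By convexity, $E_X\,e^{tE_IY_I}\le E_IE_X\,e^{tY_I}\le1$. Markov's inequality then shows that $E_IY_I\le\ln(1/\delta)/t$ with probability at least $1-\delta$.

Suppose that this event occurs and that $f$ has margin $M$. Since $E_I(n-|I|)=n/2$, (6) and (8) give

$$
\frac n2\Big(p(f)-\frac t8\Big)-\frac B\gamma\;\le\;E_IY_I\;\le\;\frac{\ln(1/\delta)}{t}.
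$$

With $t=4\sqrt{\ln(1/\delta)/n}$, this rearranges to (5).

### 4.4 Arbitrary distributions

The general case follows by a limit. Extend $X$ to an infinite *iid* sequence $x_1,x_2,\dots$ from $\mathcal D$. For $s\ge n$, let $\mathcal D_s$ be the empirical distribution of $x_1,\dots,x_s$. Let $A_s$ be the event that $f_X$ has margin $M$ on $X$ but violates (5) with $\mathcal D_s$ in place of $\mathcal D$.

An *iid* sample from $\mathcal D_s$ is obtained by drawing $n$ independent uniform indices from $\{1,\dots,s\}$. They are distinct with a probability $\pi_s$ that tends to 1. By symmetry, each tuple of distinct indices gives a violation with the same probability $P(A_s)$. The finite case, applied conditionally on $x_1,\dots,x_s$, therefore yields $\pi_sP(A_s)\le\delta$.

By the law of large numbers, applied conditionally on $X$, we have $P_{\mathcal D_s}(f_X(x)\le M-\gamma)\to p(f_X)$ almost surely. The right side of (5) depends only on $X$, and a violation is a strict inequality. Hence, almost surely, a violation for $\mathcal D$ implies $A_s$ for all large $s$. By Fatou's lemma, its probability is at most $\liminf_sP(A_s)\le\delta$. ∎

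## 5 CONCLUSIONS AND OUTLOOK

The false negative bound of De Bie *et al.* follows from inequality (7), Cauchy–Schwarz and an exponential bound for coin tosses. Each of the usual tools becomes unnecessary for a simple reason. The ordering of the list removes the supremum over functions. The random signs only record which genes are held out. Adding a gene to $I$ never lowers its own score, so errors are compared directly with scores and there is no loss function to contract. Finally, (8) is a deterministic statement about the observed genes, so the complexity term needs no concentration argument.

The proof uses the hard margin in (6). This is the setting of the original theorem, but the standard Rademacher argument also allows training errors. It would be interesting to find an equally short hold-out proof for soft margins.

## SUPPLEMENT: PROOF OF COROLLARY 2

We use the standard union bound over a grid (compare Koltchinskii and Panchenko, 2002). For $r=0,1,2,\dots$, apply Theorem 1 with $(M,\gamma,\delta)$ replaced by $(r\gamma/3,\ 2\gamma/3,\ 2^{-r-1}\delta)$. With probability at least $1-\delta$, all these conclusions hold together.

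On that event, take any $M$ with $0\le M\le\min_i f(x_i)$. Put $r=\lfloor3M/\gamma\rfloor$ and $L=\ln(2/\delta)$. Then $f$ has margin $r\gamma/3$, and $M-\gamma\le r\gamma/3-2\gamma/3$. Hence

$$
P_{\mathcal D}\big(f(x)\le M-\gamma\big)\le\frac{3B}{n\gamma}+\sqrt{\frac{L+r\ln2}{n}}\le\frac{3B}{n\gamma}+\sqrt{\frac{2L}{n}}+\frac{r}{3\sqrt n}.
$$

The second inequality holds because $(\sqrt{2L}+r/3)^2\ge L+\frac23\sqrt{2L}\,r$ and $\frac23\sqrt{2L}\ge\frac23\sqrt{2\ln2}>\ln2$.

It remains to bound the last term. Since $\Lambda\le T$ and $\Lambda\le n\Lambda$, we have $\Lambda\le B^2$. Taking $\boldsymbol\sigma=\mathbf 1$ in (3) gives $nM\le\sqrt{n\Lambda}\le B\sqrt n$. Therefore

$$
\frac{r}{3\sqrt n}\le\frac{M}{\gamma\sqrt n}\le\frac{B}{n\gamma},
$$

and (1) follows. ∎
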